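\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\MWC}{\mathsf{MWC}}
\newcommand{\apxMWC}{\mathsf{Apx}\text{-}\mathsf{MWC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\tTheta}{\widetilde{\Theta}}

\title{Distributed $k$-Approximation of Undirected Minimum Weight Cycle:\\ Diameter-Sensitive and Deterministic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \emph{Minimum Weight Cycle} ($\MWC$) problem in the $\CONGEST$ model, on undirected $n$-node graphs of unweighted diameter $D$ with polynomially bounded positive integer weights. Chang et al.\ (2026) gave a randomized $(k+1)$-approximation in $\tO(n^{\frac{k+1}{2k+1}}+n^{1/k}+D)$ rounds. For every integer $k\ge2$, we give two algorithms with approximation ratio $k$.

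The first is randomized, and for every $D\ge2$ it takes
\[
\tO\Big(n^{\frac{(k+1)(D-2)}{(k+1)(D-2)+kD}}+n^{1/k}+D\Big)
\]
rounds. For every constant $D$ this is polynomially below $n^{\frac{k+1}{2k+1}}$. Assuming the Erd\H{o}s girth conjecture, which is known for $k\in\{2,3,5\}$, we prove a matching lower bound for every $D\ge2$ and every fixed ratio in $[k,k+1)$.

The second is deterministic and takes $\tO(n^{\frac{k+1}{2k+1}}+D)$ rounds. For $D\ge\log n$ and every fixed ratio in $[k,k+1)$, its worst-case round complexity is optimal up to polylogarithmic factors, even among randomized algorithms, \emph{whether or not the girth conjecture holds}.

Both algorithms rest on one structural fact: a graph of weighted girth $g$ has a forest that contains all but at most one edge of every path of weight at most $g/O(\log n)$.
\end{abstract}

\section{Introduction}

The \emph{Minimum Weight Cycle} ($\MWC$) problem asks for a lightest cycle of a graph $G=(V,E,w)$. We consider it in the $\CONGEST$ model, where $G$ is also the communication network and each edge carries $O(\log n)$ bits per synchronous round. Let $n=|V|$ and $m=|E|$, let $D$ be the unweighted diameter, and let $g$ be the minimum weight of a cycle. Our graphs are undirected, and weights are positive integers bounded by $w_{\max}\in n^{O(1)}$. A tilde hides factors polylogarithmic in $n$.

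For a real number $\rho\ge1$, the $\rho$-$\apxMWC$ problem asks for a cycle $C$ with $w(C)\le\rho g$. Every node must learn $w(C)$ and which of its incident edges lie on $C$.

\subsection{Prior Work}

For constant $\rho<2$ the round complexity is $\tTheta(n)$~\cite{BN19,MR24}. Manoharan and Ramachandran~\cite{MR24} obtained ratio $2+\varepsilon$ in $\tO(n^{2/3}+D)$ rounds. Chechik, Lifshitz, and Mukhtar~\cite{CLM26} obtained ratio $2k-1+o(1)$ in $\tO(n^{\frac{k+1}{2k+1}}+D)$ rounds for integers $k\ge2$.

The work closest to ours is that of Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang~\cite{CCD26}. Their main theorem gives, for every real $k\ge1$, a $(k+1)$-approximation in
\[
\tO\big(n^{\frac{k+1}{2k+1}}+n^{1/k}+D\big)
\]
rounds. All of these algorithms are randomized.

Let $\ex_k(s)$ be the maximum number of edges in a simple $s$-node graph with no cycle of at most $2k$ edges. The Moore bound gives $\ex_k(s)\le 2s^{1+1/k}$. The \emph{Erd\H{o}s girth conjecture for $k$} states that $\ex_k(s)\in\Omega(s^{1+1/k})$, and it is known for $k\in\{1,2,3,5\}$~\cite{Ben66,Wen91}. Under this conjecture, both~\cite{CCD26} and~\cite{CLM26} show that ratio $k+1-\varepsilon$ needs $\tOmega(n^{\frac{k+1}{2k+1}})$ rounds on networks of diameter $O(\log n)$.

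These bounds meet only for ratios just below an integer and diameter at least logarithmic, and for general $k$ only under the conjecture. Three questions remain.
\begin{description}
\item[(Q1)] What is the complexity at the other ratios, starting with ratio exactly $2$?
\item[(Q2)] How does it depend on the diameter when the diameter is small?
\item[(Q3)] Can optimality be reached without randomness, and proved without the girth conjecture?
\end{description}

\subsection{Our Contributions}

\paragraph{Upper bounds.} Our first result improves both the ratio and the round complexity of~\cite{CCD26}. Define
\[
\theta(k,D)=\frac{(k+1)(D-2)}{(k+1)(D-2)+kD}.
\]
This exponent is $0$ at $D=2$ and increases to the limit $\frac{k+1}{2k+1}$ as $D$ grows. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$.

\begin{theorem}[Diameter-sensitive upper bound]\label{thm:rand}
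For every integer $k\ge2$, $k$-$\apxMWC$ in undirected weighted graphs of diameter at most $D$, where $D\ge2$, can be solved with high probability in
\[
\tO\big(n^{\theta(k,D)}+n^{1/k}+D\big)
\]
rounds of $\CONGEST$. The nodes need not know $D$.
\end{theorem}

The cost of our second algorithm follows the true value of $\ex_k$, whatever that value is. Define
\[
\Phi_k(n)=\max_{1\le s\le n}\ \min\{n/s,\ \ex_k(s)\}.
\]
Since $s-1\le\ex_k(s)\le2s^{1+1/k}$, we have $\lfloor\sqrt n\rfloor-1\le\Phi_k(n)\le2n^{\frac{k+1}{2k+1}}$.

\begin{theorem}[Deterministic upper bound]\label{thm:det}
For every integer $k\ge2$, $k$-$\apxMWC$ in undirected weighted graphs can be solved deterministically in
\[
\tO(\Phi_k(n)+D)\subseteq\tO\big(n^{\frac{k+1}{2k+1}}+D\big)
\]
rounds of $\CONGEST$. The nodes need not know the function $\ex_k$.
\end{theorem}

For a real ratio $\rho\ge2$, take $k=\lfloor\rho\rfloor$. The exponent of~\cite{CCD26} at this ratio is at least $\frac{\rho}{2\rho-1}>\frac{k+1}{2k+1}$. Hence both theorems lower the exponent of $n$ at every fixed ratio $\rho\ge2$.

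\paragraph{Lower bounds.} The next theorem gives the conditions under which each algorithm is optimal up to polylogarithmic factors.

\begin{theorem}[Lower bounds]\label{thm:lb}
Fix a real number $\rho\ge2$, and let $k=\lfloor\rho\rfloor$ and $2\le D<n$. Consider a $\CONGEST$ algorithm that solves $\rho$-$\apxMWC$ with probability at least $2/3$ on all undirected weighted $n$-node graphs of diameter at most $D$.
\begin{enumerate}
\item[(a)] If the Erd\H{o}s girth conjecture holds for $k$, it needs $\tOmega(n^{\theta(k,D)}+n^{1/k}+D)$ rounds.
\item[(b)] If $D\ge\log n$, it needs $\tOmega(\Phi_k(n)+D)$ rounds, unconditionally.
\end{enumerate}
\end{theorem}

The hard instances are adapted from~\cite{CCD26}. Part~(b), and the term $n^{\theta(k,D)}$ for even $D$, can also be read off from the general reduction in Section~8.6 of that paper. Table~\ref{tab} lists some cases that are now settled unconditionally.

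\begin{table}[h]
\centering
\begin{tabular}{c|c|cccccc}
Ratio & Bound of~\cite{CCD26} & $D=2$ & $D=3$ & $D=4$ & $D=6$ & $D=8$ & $D=\log n$\\\hline
$2$ & $1$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $9/17$ & $3/5$\\
$3$ & $3/5$ & $1/3$ & $1/3$ & $2/5$ & $8/17$ & $1/2$ & $4/7$\\
$5$ & $5/9$ & $1/5$ & $2/7$ & $3/8$ & $4/9$ & $9/19$ & $6/11$
\end{tabular}
\caption{Exponents of $n$ in the round complexity. The last six columns are tight.}\label{tab}
\end{table}

\paragraph{Technical contribution.} The earlier sublinear algorithms for weighted graphs use approximate distances. We construct a forest, which we call a \emph{scattering forest}, that reduces \emph{exact} distances up to $g\log n$ to polylogarithmically many aggregations over trees. This is why our ratios have no $1+\varepsilon$ factor. We also show that a set of $s$ nodes either finds a light cycle or learns all its distances up to $g/2$ by broadcasting $O(\ex_k(s)+s)$ words. This ties the upper bound to the same extremal function as the lower bound.

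\paragraph{Further application: parallel computation.} Chang et al.~\cite{CCD26} obtain ratio $k+1$ with $\tO(mn^{1/k})$ work and $\tO(1)$ depth. For integer $k$ we lower the ratio by one.

\begin{theorem}[Parallel computation]\label{thm:par}
For every integer $k\ge2$, $k$-$\apxMWC$ in undirected weighted graphs has a parallel algorithm with $\tO(mn^{1/k})$ work and $\tO(1)$ depth that succeeds with high probability.
\end{theorem}

\subsection{Additional Related Work}

For unweighted undirected graphs, a $k$-approximation takes $\tO(n^{1/k}+D)$ rounds~\cite{CLM26}. For recent sequential tradeoffs in weighted graphs, see~\cite{KRV26,Kad26}.

The effect of a small diameter is well understood for minimum spanning trees. For constant $D\ge3$ their round complexity is $\tTheta(n^{\frac{D-2}{2D-2}})$. The lower bounds come from the constructions of~\cite{LPP06,DHK12}, and the upper bounds from the low-congestion shortcuts of Kitamura et al.~\cite{KKOI19} and of Kogan and Parter~\cite{KP21}. This exponent is the limit of $\theta(k,D)$ as $k\to\infty$.

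\section{Technical Overview}

We outline the proofs and indicate where the borrowed ideas come from.

\paragraph{Exact distances near the girth.} A graph of minimum degree three has a cycle with $O(\log n)$ edges, a fact familiar from the Erd\H{o}s--P\'osa theorem~\cite{EP65}. So after pendant trees are stripped, many paths of degree-two nodes have weight $\Omega(g/\log n)$. We cut each of them far from both ends, and repeat. The surroundings of a cut edge become pendant and are never cut again. After $O(\log n)$ iterations we have a forest $F$ whose missing edges are far apart. A path of weight $O(g)$ then consists of $O(\log n)$ paths of $F$ and single edges.

We split $F$ into fragments of $O(h)$ hops by removing at most $n/h$ edges, whose endpoints form the \emph{skeleton} $S$. Whether an optimal cycle avoids or meets $S$ takes the place of the short-hop and long-hop cases of~\cite{MR24,CCD26,CLM26}.

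\paragraph{The deterministic algorithm.} A cycle that avoids $S$ is $2$-approximated by the two-level scheme of~\cite{MR24}, now run with exact distances. For a cycle that meets $S$, we form the Voronoi cells of $S$ and value the edges between them as in Mehlhorn's Steiner tree algorithm~\cite{Meh88}. If more than $\ex_k(|S|)$ edges have value at most $g/2$, then at most $2k$ of them close a cycle of weight at most $kg$. Otherwise we can broadcast them all and find the optimum exactly.

\paragraph{Small diameter.} Here broadcasting is too expensive. We instead compute Voronoi cells for $\tO((n/h)^{1/k})$ random subsets of $S$. The analysis combines the multi-scale sampling of~\cite{CLM26} with a ball-growing argument in the style of Matou\v{s}ek's embedding~\cite{Mat96}. The computation consists of $\tO((n/h)^{1+1/k})$ aggregations over large trees. We route each through its own random subgraph, following Kogan and Parter~\cite{KP21}, and this divides the congestion by $h^{2/(D-2)}$. Balancing congestion against $h$ gives $h=n^{\theta(k,D)}$.

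\paragraph{Lower bound.} Two copies of a high-girth graph are joined by paths of $h$ nodes. An overlay brings the diameter down to $D$ while adding only $O(Dh^{2/(D-2)})$ edges across any position of the paths. This gives the same balance.

\section{Preliminaries}

We assume that $G$ is simple and connected and contains a cycle, and we fix a minimum weight cycle $C^\star$. Nodes have unique $O(\log n)$-bit identifiers. In $O(D)$ rounds they build a BFS tree and learn $n$ and $w_{\max}$. Logarithms are base two, and $L=\lceil\log n\rceil$. Paths are simple, and $\dist_K$ is the weighted distance in a subgraph $K$.

\paragraph{Aggregation.} Suppose $V$ is partitioned into connected parts, and each node knows the identifier of a leader in its part. In a (part-wise) \emph{aggregation}, each node holds an $\tO(1)$-bit value. It must learn the combination of the values in its part under a given associative and commutative operation, such as sum or minimum. A \emph{batch of size $t$} consists of $t$ aggregations on the same partition. We use two standard results.

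\begin{proposition}[Forest primitives~\cite{GH16,GZ22}]\label{prop:prim}
Each of the following tasks can be done deterministically with $\tO(1)$ aggregations and $\tO(1)$ further rounds:
\begin{itemize}
\item finding a spanning forest of a given subgraph, with a leader for each component;
\item rooting each tree of a given forest at a prescribed node;
\item summing given values over the descendants, and over the ancestors, of every node.
\end{itemize}
One aggregation can be done deterministically in $\tO(\sqrt n+D)$ rounds.
\end{proposition}

\begin{proposition}[Fragments~\cite{KP98}]\label{prop:frag}
Given a forest $F\subseteq G$ and an integer $h\ge1$, one can find deterministically in $\tO(h)$ rounds a set $X$ of at most $n/h$ edges of $F$ such that every tree of $F-X$ has hop diameter $O(h)$.
\end{proposition}

\paragraph{Cores.} The \emph{core} of a graph is what remains after repeatedly deleting nodes of degree at most one. Given a spanning forest, the core consists of the non-forest edges and those forest edges that have an endpoint of a non-forest edge on each side. So Proposition~\ref{prop:prim} computes the core of any subgraph.

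\paragraph{Labelings and candidates.} A \emph{labeling rooted at $a$} is a function $\ell\colon V\to\mathbb{Z}_{\ge0}\cup\{\infty\}$ with $\ell(a)=0$ in which every other node $v$ of finite label has a neighbor $u$ with $\ell(u)+w(uv)\le\ell(v)$. Each such node picks one such neighbor as its parent. This gives a tree rooted at $a$ whose path to $v$ has weight at most $\ell(v)$. Each non-tree edge $xy$ with two finite labels closes a \emph{candidate} cycle. Its weight is at most its \emph{estimate} $\ell(x)+w(xy)+\ell(y)$. The following test is standard; see~\cite{MR24,CLM26,CCD26}.

\begin{lemma}[Cycle detection]\label{lem:detect}
Let $q\in V(C^\star)$ and $r\ge0$. If a labeling satisfies $\ell(v)\le r+\dist_{C^\star}(q,v)$ for all $v\in V(C^\star)$, then it has a candidate of estimate at most $2r+g$.
\end{lemma}
\begin{proof}
Some edge $xy$ of $C^\star$ is not a tree edge, and $\dist_{C^\star}(q,x)+w(xy)+\dist_{C^\star}(q,y)\le g$.
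\end{proof}

All our algorithms finish in the same way. They select the candidate of least estimate over the BFS tree. Each candidate is the only cycle of a subgraph whose edges are known to their endpoints. We mark the cycle by computing the core of that subgraph, and then sum and broadcast its weight.

\section{Exact Distances via a Scattering Forest}

Section~\ref{sec:forest} constructs the forest, and Section~\ref{sec:search} uses it to compute distances.

\subsection{Constructing the Forest}\label{sec:forest}

\begin{proposition}[Scattering forest]\label{prop:forest}
With $\tO(1)$ aggregations and $\tO(D)$ further rounds, one can deterministically compute a forest $F\subseteq G$ on $V$ and a number $\delta>0$ such that
\begin{enumerate}
\item[(F1)] every path of $G$ of weight at most $\delta$ has at most one edge outside $F$, and
\item[(F2)] $g\le\Lambda$, where $\Lambda=80L\delta$.
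\end{enumerate}
\end{proposition}

\paragraph{Pruning.} Fix $\delta>0$, and let $H$ initially consist of all nodes and all edges of weight at most $\delta$. A \emph{junction} is a node that has degree at least three in the core of $H$, or has the smallest identifier in a core component that is a cycle. The junctions divide the core into \emph{threads}. These are paths, possibly closed, whose ends are junctions and whose inner nodes are not. An edge of a thread is \emph{deep} if the pieces of the thread before and after it both have weight greater than $\delta$.

An \emph{iteration} recomputes the threads of $H$ and deletes one deep edge from every thread that has one. Let $H_\delta$ be the graph after $2L$ iterations.

\begin{lemma}[Deleted edges are far apart]\label{lem:apart}
For every $\delta$, a path $P$ of $G$ of weight at most $\delta$ has at most one edge outside $H_\delta$.
\end{lemma}
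\begin{proof}
Initially $P\subseteq H$. Consider the first iteration that deletes an edge $e$ of $P$. Let $H\supseteq P$ be the graph at its start, and let $Q$ be the thread of $e$. Let $Z$ consist of the inner nodes of $Q$ and the nodes of the pendant trees attached to them. Then $H[Z]$ is a tree, and the only edges of $H$ leaving $Z$ are the first and last edges of $Q$.

To leave $Z$, the path $P$ would have to contain a whole piece of $Q-e$. Both pieces weigh more than $\delta$, so $P\subseteq H[Z]$. This iteration deletes no edge of $H[Z]$ other than $e$. Afterwards $H[Z]-e$ consists of two trees, each attached to the rest of the graph by one edge. Thus no later core meets $Z$, and no other edge of $P$ is ever deleted.
\end{proof}

\begin{lemma}[Pruning destroys all cycles]\label{lem:acyclic}
If $g\ge40L\delta$, then $H_\delta$ is a forest.
\end{lemma}
\begin{proof}
Let $\mu(H)$ be the least number of edges whose removal makes $H$ a forest. Initially $\mu(H)<n^2$, so it suffices to show that every iteration at least halves $\mu$.

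Every thread of weight greater than $4\delta$ has a deep edge, namely the edge after its shortest prefix of weight greater than $\delta$. In particular, every core component that is a cycle gets broken. Let $K$ be the multigraph whose nodes are the $N$ junctions of degree at least three and whose edges are the threads between them. It has at least $3N/2$ edges, so $\mu(H)\ge N/2$. Let $K'\subseteq K$ consist of the threads left intact. The new value of $\mu$ is $\mu(K')$. Intact threads weigh at most $4\delta$, so every cycle of $K'$ has at least $10L$ edges.

Pick a node of $K'$, let $B_i$ be its ball of $i$ hops, and take the least $i\ge0$ with $|B_{i+1}|\le\frac54|B_i|$. Then $(5/4)^i\le n$, which gives $2i+3<10L$. Hence $B_{i+1}$ induces a tree, and exactly $|B_{i+1}|-|B_i|\le|B_i|/4$ edges leave $B_i$. Remove those edges, set $B_i$ aside, and repeat on the rest. This turns $K'$ into a forest by removing at most $N/4$ edges. So $\mu(K')\le\mu(H)/2$.
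\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
An iteration is implemented with Proposition~\ref{prop:prim}. We compute the core, its components and its junctions. The inner nodes of the threads form disjoint paths. Rooting each at one end and summing over ancestors and descendants tells each of its edges whether it is deep. One aggregation then picks a deep edge per thread.

Compute $H_\delta$ for $\delta=\frac12,1,2,4,\ldots$, up to the first value that is at least $nw_{\max}$. Take the largest $\delta$ for which $H_\delta$ has an empty core, and set $F=H_\delta$. Such a value exists because $H_{1/2}$ has no edges. Lemma~\ref{lem:apart} gives (F1). If $\delta$ is the last value, then $g\le\delta$. Otherwise $H_{2\delta}$ has a cycle, and Lemma~\ref{lem:acyclic} gives $g<80L\delta$.
\end{proof}

Given a path, group its edges outside $F$ into consecutive pairs. By (F1), the pairs span edge-disjoint subpaths of weight greater than $\delta$. Therefore
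\begin{equation}\label{eq:few}
\text{a path of weight at most $R$ has at most $2R/\delta+1$ edges outside $F$.}
\end{equation}

\subsection{Exact Searches}\label{sec:search}

For a parameter $h$, apply Proposition~\ref{prop:frag} to $F$. We call the trees of $F-X$ \emph{fragments} and write $G'=G-X$. The \emph{skeleton} $S$ is the set of endpoints of edges in $X$, so $|S|\le2n/h$. Any path or cycle with at most one skeleton node lies in $G'$.

The next definition is a weighted form of source detection~\cite{LP13}.

\begin{definition}[Search]
A \emph{search} in $K\in\{G,G'\}$ has a width $\tau$, a radius $R$, and a set of $O(\log n)$-bit names. Each name $a$ has seeds $f_a(u)\in\mathbb{Z}_{\ge0}\cup\{\infty\}$, and each node $u$ knows its finite seeds. Let
\[
\ell_a(v)=\min_{u\in V}\{f_a(u)+\dist_K(u,v)\}.
\]
Each node $v$ must learn its \emph{list}: the $\tau$ lexicographically smallest pairs $(\ell_a(v),a)$ with $\ell_a(v)\le R$, or all such pairs if there are fewer. In a search \emph{from} $A\subseteq V$, the names are the nodes of $A$, and the only finite seeds are $f_a(a)=0$.
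\end{definition}

A search from $A$ yields a labeling rooted at each $a\in A$. It equals $\dist_K(a,v)$ at nodes $v$ that list $a$, and $\infty$ elsewhere. Indeed, suppose $v\neq a$ lists $a$, and let $u$ precede $v$ on a shortest $a$--$v$ path in $K$. Every name ahead of $a$ at $u$ is also ahead of $a$ at $v$, so $u$ lists $a$. We choose parents along such shortest paths. Parents and candidates are found by exchanging lists with neighbors, in $O(\tau)$ rounds.

\begin{lemma}[Cost of searches]\label{lem:search}
Let $R\le L\Lambda$.
\begin{enumerate}
\item[(a)] Any $t$ searches of width $\tau$ in $G'$ can be done deterministically in $\tO(h+t\tau)$ rounds.
\item[(b)] Any $t$ searches of width one in $G$ can be done with $\tO(1)$ batches of size at most $t$ and $\tO(t)$ further rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $Y$ of (value, name) pairs, define $\best(Y)$ as follows: drop the values above $R$, keep the smallest pair of each name, and then keep the $\tau$ smallest pairs. Write $Y+c$ for $Y$ with $c\ge0$ added to every value. Then
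\begin{equation}\label{eq:best}
\best\big((\best(Y)+c)\cup Y'\big)=\best\big((Y+c)\cup Y'\big),
\end{equation}
so truncating intermediate results does not affect later ones.

Let $F_K$ be $F$ if $K=G$, and $F-X$ if $K=G'$. Each node $v$ keeps a set $Y_v$, initially $\best$ of its seeds. A \emph{phase} consists of two steps:
\begin{align*}
\text{forest step:}\quad&Y_v\leftarrow\best\Big(\textstyle\bigcup_{u}\big(Y_u+\dist_{F_K}(u,v)\big)\Big),\\
\text{edge step:}\quad&Y_v\leftarrow\best\Big(Y_v\cup\textstyle\bigcup_{uv\in E(K)}\big(Y_u+w(uv)\big)\Big).
\end{align*}
By~\eqref{eq:best}, after $j$ phases $Y_v$ is $\best$ of the pairs $(f_a(u)+w(P),a)$, where $P$ ranges over a family of $u$--$v$ walks in $K$. This family includes all paths of $K$ with fewer than $j$ edges outside $F$. By~\eqref{eq:few}, after $O(L^2)$ phases $Y_v$ is the required list. An edge step for all searches takes $O(t\tau)$ rounds. It remains to implement the forest step.

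\paragraph{Part (a).} Root each fragment. In an upward sweep, each node applies $\best$ to its own set together with the results of its children, shifted by the edge weights. In a downward sweep, it does the same with the result of its parent. By~\eqref{eq:best}, this computes the forest step.

The $i$th smallest output pair of a node depends only on the first $i$ pairs of each sorted input, since a later pair is preceded by $i$ pairs with distinct names. So each sweep can be pipelined with constant delay per level. Padding all sets to length $\tau$ and streaming the $t$ searches one after another takes $O(h+t\tau)$ rounds.

\paragraph{Part (b).} We first compute a centroid decomposition of $F$ using Proposition~\ref{prop:prim}. In each current tree $P$, find a centroid $c_P$ from the subtree sizes, root $P$ there, and let every $v\in P$ learn $\dist_F(c_P,v)$. Then delete $c_P$ and recurse. There are $O(\log n)$ levels, each consisting of disjoint subtrees.

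Any two nodes of one tree of $F$ lie in a common subtree $P$ whose centroid is on the path between them. Hence the forest step at $v$ equals $\best$ of the union, over all $P\ni v$, of
\[
\best\Big(\textstyle\bigcup_{u\in P}\big(Y_u+\dist_F(u,c_P)\big)\Big)+\dist_F(c_P,v).
\]
For width one, this takes one minimum aggregation per level and per search.
\end{proof}

\section{The Deterministic Algorithm}

Section~\ref{sec:avoid} treats the case where $C^\star$ avoids the skeleton, and Section~\ref{sec:meet} the case where it meets the skeleton. Throughout, $h\ge\sqrt n$ and all searches have radius $\Lambda\ge g$.

\subsection{Cycles That Avoid the Skeleton}\label{sec:avoid}

We need a hitting set, which we obtain by Luby's derandomization method~\cite{Lub93}.

\begin{lemma}[Hitting set]\label{lem:hit}
Suppose each node holds at most one set of exactly $\tau$ node identifiers. In $\tO(D)$ rounds one can deterministically select a set $A$ of $O((n/\tau)\log n)$ nodes that meets all these sets.
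\end{lemma}
\begin{proof}
View identifiers as elements of $\mathbb F_{2^r}$ with $r\in O(\log n)$. Let $j=\lceil\log\tau\rceil$ and $p=2^{-j}$. For a uniform seed $(y,z)\in\mathbb F_{2^r}^2$, let $A'$ contain the nodes $v$ for which the first $j$ bits of $y\cdot\mathrm{ID}(v)+z$ vanish. These events are pairwise independent and have probability $p$. Since $\tau p\in(\frac12,1]$, each set is hit with probability at least $\tau p-(\tau p)^2/2\ge3/8$.

Let $\varphi$ be the fraction of the sets not yet hit that $A'$ hits. Then $\Psi=\varphi-|A'|/(8np)$ has expectation at least $1/4$. Fix the seed bit by bit without decreasing the conditional expectation of $\Psi$. That expectation is a sum of terms computed locally by the nodes, so each bit costs $O(D)$ rounds. In the end $\varphi\ge1/4$ and $|A'|\le6n/\tau$. Repeat $O(\log n)$ times and take the union.
\end{proof}

\begin{lemma}[Cycles avoiding the skeleton]\label{lem:avoid}
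There is a deterministic $\tO(h+D)$-round procedure that finds a candidate of estimate at most $2g$ whenever $C^\star\subseteq G'$.
\end{lemma}
\begin{proof}
Search in $G'$ from $V$ with width $\tau=\lceil\sqrt n\rceil$. By Lemma~\ref{lem:hit}, find a set $A$ of $\tO(\sqrt n)$ nodes that meets every list with $\tau$ names. Then search in $G'$ from $A$ with width $|A|$. The round bound follows from Lemma~\ref{lem:search}(a).

Fix $q\in V(C^\star)$. If every node of $C^\star$ lists $q$ in the first search, Lemma~\ref{lem:detect} applies with $r=0$. Otherwise some $v\in V(C^\star)$ omits $q$ although $\dist_{G'}(q,v)\le g/2$. Its list then has $\tau$ names, all within distance $g/2$, and one of them is some $a\in A$. All nodes of $C^\star$ are within distance $g\le\Lambda$ of $a$, so they list $a$ in the second search. Lemma~\ref{lem:detect} now applies at $v$ with $r=g/2$.
\end{proof}

\subsection{Cycles That Meet the Skeleton}\label{sec:meet}

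\paragraph{Links.} Search in $G'$ from $S$ with width one. The parent edges form a forest $T$ with one tree, or \emph{cell}, per skeleton node. A shortest path to $S$ has only one skeleton node, so $\dist_{G'}(v,S)=\dist_G(v,S)$. Hence $T$ spans the nodes within distance $\Lambda$ of $S$ in $G$. By~\eqref{eq:few}, each root path of $T$ consists of $O(\log n)$ fragment paths and single edges, so $T$ has height $\tO(h)$.

A \emph{link} is an edge $xy\in E(G)\setminus E(T)$ with both endpoints in $T$. Its \emph{value} is
\[
\dist_G(x,S)+w(xy)+\dist_G(y,S).
\]
Contracting the cells turns the links into the edges of a multigraph on $S$. A \emph{ring} is a cycle of at most $2k$ edges in this multigraph, where loops and pairs of parallel edges count as cycles. Any set of more than $\ex_k(|S|)$ links contains a ring.

Adding the links of a ring to $T$ creates exactly one cycle. It lies in the union of these links and the root paths of their endpoints. We treat it as a candidate whose estimate is the sum of the values of its links.

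\emph{Select} the $h$ links of least value, breaking ties by identifiers, or all links if there are at most $h$. Call $h$ \emph{sufficient} if all links are selected or the selected links contain a ring. By pipelining over the BFS tree, in $O(h+D)$ rounds all nodes learn the number of links and the selected links, with their weights, values and cells. So they can all decide whether $h$ is sufficient.

\begin{lemma}[Large $h$ is sufficient]\label{lem:suff}
Every $h>2\Phi_k(n)$ is sufficient.
\end{lemma}
\begin{proof}
If $S$ is empty, there are no links. Otherwise $n/|S|\ge h/2>\Phi_k(n)$. The definition of $\Phi_k$ then forces $\ex_k(|S|)\le\Phi_k(n)<h$, so any $h$ links contain a ring.
\end{proof}

\begin{lemma}[Cycles meeting the skeleton]\label{lem:meet}
If $h$ is sufficient, there is a deterministic $\tO(h+D)$-round procedure that finds a candidate of estimate at most $kg$ whenever $C^\star$ contains a skeleton node.
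\end{lemma}
\begin{proof}
If the selected links contain a ring, record one as a candidate. In either case, let $U$ consist of $T$ and the selected links, and continue as follows.

\paragraph{Learning the distances in $U$.} Call the endpoints of selected links \emph{terminals}. A node of $T$ is \emph{key} if it is a root, is a terminal, or has two children whose subtrees contain terminals. There are at most $|S|+4h\in O(h)$ key nodes. An upward pass over $T$ identifies them. A downward pass tells each non-root key node its nearest proper key ancestor and the distance to it. Broadcast this information.

Together with the selected links, it describes $U$ up to removing pendant trees without key nodes and replacing paths by weighted edges. So after $\tO(h+D)$ rounds, every node knows $\dist_U(a,b)$ for all $a,b\in S$.

\paragraph{The labelings.} Run a search in $G'$ with names $S$, width $|S|\le2h$, and seeds $f_a(b)=\dist_U(a,b)$ for $a,b\in S$. This takes $\tO(h)$ rounds. We claim that
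\begin{equation}\label{eq:prefix}
\ell_a(v)\le w(P)
\end{equation}
for every $a$--$v$ path $P$ of $G$ whose prefix up to its last skeleton node $b$ lies in $U$. Indeed, the prefix has weight at least $f_a(b)$, and the rest of $P$ lies in $G'$.

Next, $\ell_a$ becomes a labeling rooted at $a$ when values above $\Lambda$ are replaced by $\infty$. To see this, take $v\ne a$ of finite label, and let $b$ attain the minimum that defines $\ell_a(v)$. If $b\ne v$, the predecessor of $v$ on a shortest $b$--$v$ path in $G'$ can be its parent. If $b=v$, let $u$ precede $v$ on a shortest $a$--$v$ path in $U$. Then~\eqref{eq:prefix} gives $\ell_a(u)\le\dist_U(a,u)=\ell_a(v)-w(uv)$. We record the candidates of all these labelings, by exchanging lists over all edges of $G$.

\paragraph{Approximation guarantee.} Suppose some link of value at most $g/2$ is not selected. Then every selected link has value at most $g/2$. Since $h$ is sufficient, we recorded a ring, and its estimate is at most $2k\cdot g/2=kg$.

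Otherwise $U$ contains all links of value at most $g/2$. Let $a\in S\cap V(C^\star)$ and $v\in V(C^\star)$. Let $P$ be a lightest $a$--$v$ path in $C^\star$, and let $P'$ be its prefix up to its last skeleton node. Both ends of $P'$ lie in $S$, so every edge $xy$ of $P'$ satisfies
\[
\dist_G(x,S)+w(xy)+\dist_G(y,S)\le w(P')\le g/2.
\]
Thus $xy$ is an edge of $T$ or a selected link, and $P'\subseteq U$. By~\eqref{eq:prefix}, $\ell_a(v)\le\dist_{C^\star}(a,v)$. Lemma~\ref{lem:detect} gives a candidate of estimate at most $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Compute the scattering forest in $\tO(\sqrt n+D)$ rounds. Start from $h=\lceil\sqrt n\rceil$ and double $h$ until it is sufficient, recomputing the skeleton and the links each time. Each try costs $\tO(h+D)$ rounds. By Lemma~\ref{lem:suff} and $\Phi_k(n)\in\Omega(\sqrt n)$, the final $h$ is $O(\Phi_k(n))$.

Run the procedures of Lemmas~\ref{lem:avoid} and~\ref{lem:meet} with this $h$. Either $C^\star$ meets $S$, or it lies in $G'$. So the best candidate has weight at most $\max\{k,2\}\cdot g=kg$.
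\end{proof}

\section{Sharpening the Round Complexity for Small Diameter}

Section~\ref{sec:batch} shows that a small diameter makes large batches of aggregations cheap. Section~\ref{sec:isolate} reduces $k$-$\apxMWC$ to such batches.

\subsection{Batches of Aggregations}\label{sec:batch}

The construction in the next lemma, and the plan of climbing toward the middle from both ends, are due to Kogan and Parter~\cite{KP21}. They tune the sampling probability for one aggregation per part. We need the whole range of probabilities, with bounds uniform in the diameter, so we give a full proof. In this subsection all distances count hops.

\begin{lemma}[Random shortcuts]\label{lem:shortcut}
Let $G$ have diameter at most $d$, where $3\le d\le n$. Let $P\subseteq V$ induce a connected subgraph, and let $h,c\ge1$. Let $H$ contain all edges with an endpoint in $P$, and every other edge independently with probability
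\[
p=\min\{1,\ 16cd\ln n\cdot h^{-2/(d-2)}\}.
\]
With probability $1-n^{O(1)-c}$, any two nodes of $P$ are within distance $3h+d$ in $H$.
\end{lemma}
\begin{proof}
The case $p=1$ is trivial. Otherwise let $b=\lfloor h^{1/(d-2)}/2\rfloor$, so that $b\ge h^{1/(d-2)}/4\ge1$. Let $H_0$ consist of the edges with an endpoint in $P$. A \emph{layer} contains each edge of $G$ independently with probability $c\ln n/b^2\le p/d$. We may assume that $H$ contains $H_0$ and $d-2$ independent layers, which we expose one at a time. A new layer misses any fixed set of $b^2$ edges with probability at most $n^{-c}$. We use this $n^{O(1)}$ times and assume that no miss occurs.

Write $N^j(Q)$ for the set of nodes within distance $j$ of $Q$ in $G$.

\paragraph{Climbing one level.} Let $Q\subseteq V$ meet $P$, and let $j,z\ge1$. Suppose that in the graph exposed so far, every node of $P$ is within distance $z$ of $N^j(Q)$. We show that after one more layer, every $v\in P$ is within distance $3b^2z$ of $N^{j-1}(Q)$.

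Assign to each $u\in P$ an \emph{image} in $N^j(Q)$ within distance $z$, where nodes of $P\cap Q$ are their own images. Call two images adjacent if they belong to adjacent nodes of $P$. The graph of images is connected, and adjacent images are within distance $2z+1\le3z$ in the exposed graph. Starting from the image of $v$, grow a connected set of images until it has $b^2$ members or contains all images. Every member is within distance $z+3z(b^2-1)<3b^2z$ of $v$.

If some member lies in $N^{j-1}(Q)$, we are done. This includes the case where all images were taken, because $Q$ meets $P$. Otherwise we have $b^2$ nodes outside $N^{j-1}(Q)$, each with an edge into that set. These edges are distinct, so the new layer contains one of them.

\paragraph{Meeting in the middle.} Let $r=\lfloor d/2\rfloor$ and $z_0=(3b^2)^{r-1}$. Suppose $Q$ meets $P$ and $P\subseteq N^j(Q)$, where $j\ge r$. In $H_0$, every node of $P$ is within distance one of $N^{j-1}(Q)$. So after $r-1$ new layers, every node of $P$ is within distance $z_0$ of $N^{j-r}(Q)$.

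Apply this to the first $r-1$ layers, with $j=d$ and $Q=\{x\}$, for all $x\in P$. Let $B_u$ be the ball of radius $z_0$ around $u\in P$ in the resulting graph. It meets $N^{d-r}(\{x\})$ for every $x\in P$, which means that $P\subseteq N^{d-r}(B_u)$.

Apply the statement again to the next $r-1$ layers, with $j=d-r$ and $Q=B_u$, for all $u\in P$. In the resulting graph $H'$, every $v\in P$ is within distance $z_0$ of $N^{d-2r}(B_u)$. If $d$ is even, $u$ and $v$ are therefore within distance $2z_0\le2(2b)^{d-2}\le2h$.

\paragraph{Odd $d$.} In this case we have shown that the balls of radius $z_0$ in $H'$ around any two nodes of $P$ intersect or are joined by an edge of $G$. One layer is still unexposed. Take $u,v\in P$ at distance greater than $6bz_0$ in $H'$. Along a $u$--$v$ path in $G[P]\subseteq H'$, the $H'$-distance from $u$ changes by at most one per step. So for $0\le i<b$ there is a node $u_i\in P$ at distance exactly $3iz_0$ from $u$. Choose $v_0,\ldots,v_{b-1}$ in the same way around $v$.

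The $2b$ balls of radius $z_0$ around these nodes are pairwise disjoint. Hence there are $b^2$ distinct edges of $G$ that each join the ball of some $u_i$ to the ball of some $v_j$. The last layer contains one of them. It brings $u$ and $v$ within distance $6(b-1)z_0+2z_0+1\le6bz_0$. Finally, $6bz_0\le3(2b)^{d-2}\le3h$.
\end{proof}

\begin{proposition}[Cost of a batch]\label{prop:batch}
Let $2\le d\le L$ and $h\ge1$ be integers. There is an algorithm that, with high probability, either solves a given batch of size $t\in n^{O(1)}$ or correctly reports that the diameter exceeds $d$. It takes $\tO(t+D)$ rounds if $d=2$, and
\[
\tO\big(h+t+t\cdot(n/h)\cdot h^{-2/(d-2)}+D\big)
\]
rounds if $d\ge3$.
\end{proposition}
\begin{proof}
First let $d\ge3$. Each leader grows a BFS tree inside its part to depth $h$. A part that is covered by its tree solves the batch by pipelining, in $\tO(h+t)$ rounds. Every other part has more than $h$ nodes, so there are at most $n/h$ of them.

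\paragraph{Jobs.} Each remaining part $P$ starts one \emph{job} per aggregation. The leader floods a token for $z=3h+d$ steps. When a node first receives the token, it forwards it over all its edges that have an endpoint in $P$. It forwards it over each of its other edges with the probability $p$ of Lemma~\ref{lem:shortcut}. The job then aggregates the values of $P$ up the resulting tree and sends the result down. It lasts $O(z)$ steps and uses each edge $O(1)$ times.

For each edge, only the coin of the endpoint that is reached strictly first can affect the arrival times. So the arrival times are distributed as the distances from the leader in the graph $H$ of Lemma~\ref{lem:shortcut}. If the diameter is at most $d$, then with high probability every job reaches its whole part. A node that is missed by a job of its own part triggers the report, which is spread in $O(D)$ rounds.

\paragraph{Scheduling.} Imagine all coins tossed in advance. An edge is used by at most $2t$ jobs from the parts of its endpoints. By a Chernoff bound, with high probability it is used by at most $J\in O(t+ptn/h+\log n)$ jobs in total. The leader delays each job by an independent uniform number of steps in $\{1,\ldots,J\}$, as in~\cite{LMR94}. By another Chernoff bound, with high probability each edge then carries $O(\log n)$ messages per step. So all jobs finish in $\tO(J+z)$ rounds.

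For $d=2$, every part starts jobs, with $p=0$ and $z=2$. This suffices because, on a path of at most two edges between nodes of $P$, every edge has an endpoint in $P$.
\end{proof}

\subsection{Isolating a Source}\label{sec:isolate}

Assume $k\le L$. Let $K\in\{G,G'\}$, and let $W\subseteq V$ have at most $s$ nodes. A \emph{trial on $(K,W)$} does the following for each $j=1,\ldots,\lceil\log s\rceil+1$. It samples a set $A$ by taking each node of $W$ independently with probability $2^{-j}$. It then searches in $K$ from $A$, with width one and radius $k\Lambda$.

\begin{lemma}[Success probability of a trial]\label{lem:trial}
If $C^\star\subseteq K$ and $C^\star$ meets $W$, then a trial finds a candidate of estimate at most $kg$ with probability at least $s^{-1/k}/8$.
\end{lemma}
\begin{proof}
Let $W_i$ be the set of nodes of $W$ within distance $ig/2$ of $C^\star$ in $K$. Since $|W_0|\ge1$ and $|W_k|\le s$, some $i\in\{0,\ldots,k-1\}$ has $|W_{i+1}|\le s^{1/k}|W_i|$. Take $j$ with $2|W_{i+1}|\le2^j<4|W_{i+1}|$. With probability at least
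\[
|W_i|\,2^{-j}\big(1-|W_{i+1}|\,2^{-j}\big)\ge s^{-1/k}/8,
\]
the set $A\cap W_{i+1}$ consists of a single node $a$, and $a\in W_i$.

In that event, every node of $C^\star$ is within distance $(i+1)g/2\le k\Lambda$ of $a$. It is farther than $(i+1)g/2$ from all other nodes of $A$, so it lists $a$. Apply Lemma~\ref{lem:detect} at a node of $C^\star$ nearest to $a$, with $r=ig/2$. The resulting estimate is at most $(i+1)g\le kg$.
\end{proof}

We can now prove the two randomized upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
For $d\ge3$ and $\theta=\theta(k,d)$, we have
\begin{equation}\label{eq:theta}
\frac1\theta=1+\frac{k}{k+1}\cdot\frac{d}{d-2},\qquad\text{equivalently}\qquad(1-\theta)\Big(1+\frac1k\Big)=\theta+\frac{2\theta}{d-2}.
\end{equation}
If $k>L$, replacing $k$ by $L$ changes $\theta$ and $1/k$ by $O(1/L)$. So we may assume $k\le L$.

We make attempts with $d=2,3,\ldots,L$. Attempt $d$ performs all aggregations by Proposition~\ref{prop:batch}, including those that build the scattering forest and mark the output. We abandon the attempt if that proposition reports that the diameter exceeds $d$.

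\paragraph{The attempt $d=2$.} Run $\tO(n^{1/k})$ trials on $(G,V)$. By Lemma~\ref{lem:trial}, one of them succeeds with high probability. By Lemma~\ref{lem:search}(b), the cost is $\tO(n^{1/k}+D)$ rounds.

\paragraph{The attempts $d\ge3$.} Set $h=\lceil n^{\theta(k,d)}\rceil$, both for the skeleton and in Proposition~\ref{prop:batch}. Run $\tO(n^{1/k})$ trials on $(G',V)$ and $\tO((n/h)^{1/k})$ trials on $(G,S)$. Either $C^\star\subseteq G'$ or $C^\star$ meets $S$, so some trial succeeds with high probability.

By Lemma~\ref{lem:search}(a), the first group costs $\tO(h+n^{1/k})$ rounds. The second group consists of $t\in\tO((n/h)^{1/k})$ searches, so it needs $\tO(1)$ batches of size at most $t$ and $\tO(t)$ further rounds. By~\eqref{eq:theta},
\[
(n/h)^{1+1/k}\cdot h^{-2/(d-2)}\le h.
\]
Hence the whole attempt costs $\tO(n^{\theta(k,d)}+n^{1/k}+D)$ rounds.

\paragraph{Round complexity.} We stop after the first attempt that is completed. With high probability, every attempt we start has $d\le D$, and $\theta(k,d)$ increases with $d$. So the attempts fit in the claimed bound. If all are abandoned, then with high probability $D>L$, and we run the algorithm of Theorem~\ref{thm:det}. By~\eqref{eq:theta}, $\frac{k+1}{2k+1}-\theta(k,D)\le\frac2{D-2}$. For $D>L$ this gives $n^{\frac{k+1}{2k+1}}\in O(n^{\theta(k,D)})$, so the bound holds in this case too.
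\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Again assume $k\le L$. An aggregation, an edge step of width one, and each task of Proposition~\ref{prop:prim} take $\tO(m)$ work and $\tO(1)$ depth, using sorting, parallel connectivity and Euler tours~\cite{TV85}. So the same bounds hold for building the scattering forest, for one trial on $(G,V)$, and for marking the output. Run $\tO(n^{1/k})$ trials in parallel and apply Lemma~\ref{lem:trial}.
\end{proof}

\section{Lower Bounds}

We reduce from set-disjointness, whose randomized communication complexity on a universe of size $M$ is $\Omega(M)$~\cite{Raz92}. The encoding by two copies of a high-girth graph is that of~\cite{CCD26}. The overlay tree and the simulation follow~\cite{DHK12}. For odd $D$ we put a clique at the top of the overlay, as~\cite{LPP06} does for $D=3$. Throughout, $\rho$ and $k=\lfloor\rho\rfloor$ are fixed and $n$ is large.

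\subsection{The Lower Bound Graphs}

\paragraph{Encoding the inputs.} Let $s,h\ge2$. Let $H$ be the bipartite double cover of an $s$-node graph attaining $\ex_k(s)$. It has $2s$ nodes, $2\ex_k(s)$ edges, and girth at least $2k+2$. Alice and Bob hold sets $E_A,E_B\subseteq E(H)$.

For each node $x$ of $H$, create a path $x^1,\ldots,x^h$ with edges of weight one. Fix an integer $\omega\in O(h)$ with $\rho(2\omega+2h)<(2k+2)\omega$, which is possible because $\rho<k+1$. Add the \emph{input edges} $x^1y^1$ for $xy\in E_A$ and $x^hy^h$ for $xy\in E_B$, each of weight $\omega$. All edges added later are \emph{overlay edges} and have weight $(2k+2)\omega$.

\begin{lemma}[Approximation gap]\label{lem:gap}
The weight of a $\rho$-approximate minimum weight cycle determines whether $E_A\cap E_B=\emptyset$.
\end{lemma}
\begin{proof}
A common edge gives a cycle of weight at most $2\omega+2h$, so the returned weight is below $(2k+2)\omega$. Now suppose the sets are disjoint, and consider a cycle without overlay edges. Contracting the paths maps its input edges to distinct edges of $H$ that form a non-empty closed trail. So there are at least $2k+2$ of them. Hence every cycle has weight at least $(2k+2)\omega$.
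\end{proof}

\paragraph{Adding an overlay.} Let $D\ge3$, $r=\lfloor D/2\rfloor$ and $b=\lceil h^{1/(D-2)}\rceil$. For each level $j=0,\ldots,r-1$, divide $\{1,\ldots,h\}$ into consecutive blocks of length $b^{2j}$, the last possibly shorter. Create one \emph{hub} per block, and add the following edges.
\begin{itemize}
\item Join the level-$0$ hub of $\{i\}$ to all nodes $x^i$.
\item Join each hub below the top level to the next-level hub whose block contains its own.
\item Join all top-level hubs to one another.
\end{itemize}
There are at most $(2s+D)h$ nodes. If this is at most $n$, pad to $n$ nodes by attaching leaves to the first top-level hub.

There are at most $b^{D-2r}$ top-level hubs: one if $D$ is even, and at most $b$ if $D$ is odd. Every node is within $r$ hops of one of them. So the diameter is at most $D$.

\subsection{From Set-Disjointness to $\apxMWC$}

\begin{proposition}[Lower bound from a high-girth graph]\label{prop:lb}
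Let $D\ge3$, $s\ge2$ and $h\ge4$, with $(2s+D)h\le n$. Any algorithm as in Theorem~\ref{thm:lb} needs
\[
\Omega\Big(\min\Big\{h,\ \frac{\ex_k(s)}{D\,h^{2/(D-2)}\log n}\Big\}\Big)\quad\text{rounds.}
\]
\end{proposition}
\begin{proof}
Give $x^i$ position $i$, each hub the first index of its block, and each padding node position $1$. For every $i$, at most $rb^2$ overlay edges join a position at most $i$ to a position greater than $i$. Indeed, on each level above $0$, only the hub whose block contains both $i$ and $i+1$ has such edges to its children, and it has at most $b^2$ children. The clique has at most $b^2$ edges. Edges outside the overlay join positions that differ by at most one.

Suppose the algorithm takes $T\le h/2-1$ rounds. The players use public randomness and maintain the following invariant. After round $t$, Alice knows the states at all positions at most $h-1-t$, and Bob knows the states at all positions at least $2+t$. This holds for $t=0$, since the inputs affect only positions $1$ and $h$.

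For round $t+1$, Alice needs the messages received at positions at most $h-2-t$. Those she cannot compute come from positions at least $h-t$, so they travel on at most $rb^2$ overlay edges. Bob knows their senders' states because $h-t\ge2+t$, and he sends her these messages. The other direction is symmetric.

At the end, Alice knows the output at position $1$. By Lemma~\ref{lem:gap}, the players have solved set-disjointness with $O(Trb^2\log n)$ bits. This must be $\Omega(\ex_k(s))$, and $b^2\le4h^{2/(D-2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The bound $\Omega(D)$ holds because a node $\Omega(D)$ hops away from the only cycle must learn its weight. For the other terms, let $d=\min\{D,\lfloor\log n\rfloor\}$. A lower bound for diameter at most $d$ also holds for diameter at most $D$.

\paragraph{Part (b).} Here $h^{2/(d-2)}\in O(1)$ for all $h\le n$. Let $s$ attain the maximum that defines $\Phi_k(n)$, and let $h=\lfloor\Phi_k(n)/4\rfloor$. Then $2sh\le n/2$, and $dh\le n/2$ because $\Phi_k(n)\le2n^{3/5}$. Since $\ex_k(s)\ge\Phi_k(n)$, Proposition~\ref{prop:lb} gives $\Omega(\Phi_k(n)/\log^2n)$.

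\paragraph{Part (a), the term $n^{\theta(k,D)}$.} This term equals $1$ for $D=2$, so let $d\ge3$ and $\theta=\theta(k,d)\in[\frac14,\frac35]$. Take $h=\lfloor n^\theta\rfloor$ and $s=\lfloor n^{1-\theta}/4\rfloor$, so that $(2s+d)h\le n$. By the conjecture and~\eqref{eq:theta}, $\ex_k(s)\in\Omega(h\cdot h^{2/(d-2)})$. Proposition~\ref{prop:lb} gives $\tOmega(n^\theta)$. Moreover $\theta(k,D)-\theta\in O(1/\log n)$, again by~\eqref{eq:theta}.

\paragraph{Part (a), the term $n^{1/k}$.} Take $h=2$ and $s=\lfloor(n-1)/4\rfloor$. Use as the overlay a single node adjacent to all others, including the padding nodes. The diameter is then at most two. Bob simulates the nodes $x^2$, and Alice simulates the rest. Only $4s$ edges cross this cut. By Lemma~\ref{lem:gap} and the conjecture, the algorithm needs $\Omega(\ex_k(s)/(s\log n))\subseteq\tOmega(n^{1/k})$ rounds.
\end{proof}

\section{Conclusions and Open Problems}

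For undirected weighted graphs and any fixed ratio $\rho\ge2$, we determined the round complexity of $\rho$-$\apxMWC$ up to polylogarithmic factors. For $D\ge\log n$, the answer is $\tTheta(\Phi_{\lfloor\rho\rfloor}(n)+D)$ unconditionally, and randomness does not help. For $2\le D<\log n$, our matching algorithm is randomized, and its optimality relies on the girth conjecture unless $\lfloor\rho\rfloor\in\{2,3,5\}$.

\paragraph{Small diameter.} Is there an algorithm for constant $D$ that is deterministic and as fast as Theorem~\ref{thm:rand}, or one whose cost follows $\ex_k$ rather than the Moore bound? Both our shortcuts and our source sampling would need to be replaced.

\paragraph{Directed graphs.} Chang et al.~\cite{CCD26} conjecture that directed graphs admit the same tradeoff as undirected weighted graphs. Our results do not address this. The scattering forest relies on the sparsity of graphs without short cycles, and that fails for directed graphs.

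\end{document}
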